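# A sharp Fock-space cutoff for Gaussian process regression with coherent states

Claude

*Autonomous unpublished manuscript*

Quantum algorithms for Gaussian process regression can generate the squared exponential covariance from coherent states truncated to $T$ Fock levels per mode. Existing error bounds make $T$ grow with the spread of the inputs. This paper determines how many levels the prediction itself needs when inputs are measured from the test point. Consider $M$ training points placed arbitrarily in fixed dimension $N$, with bounded outputs, fixed positive noise, and fixed additive accuracy. The worst-case answer is $(2/\pi^2+o(1))\ln^3M$, and the order $\ln^3M$ holds uniformly in the dimension. The cause is a screening law: in fixed dimension, a prediction depends only on the data within distance $(\sqrt2/\pi+o(1))\ln^{3/2}M$, and this constant is also optimal. In the same setting, the smallest possible inner-product encoding has dimension $\Theta(\ln^{2N}M)$, and the predictive variance can be estimated from $M\,\mathrm{polylog}\,M$ copies of the encoded data.

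## I. INTRODUCTION

A quantum learning algorithm must first place classical data in a finite register [1]. For Gaussian process regression (GPR) [2], the first quantum algorithm assumed that the covariance matrix was already accessible [3]. Chen *et al.* [4], building on Shao [5], instead store each input coordinate as a coherent state, so that overlaps of states equal the squared exponential covariance. Related encodings were tested in Ref. [6]. A coherent state must be cut off at some Fock level $T$, and Ref. [4] chooses $T$ so that every state is reproduced accurately. A coordinate of size $r$ then needs at least about $r^2$ levels.

Guarantees for Taylor features [7], Fourier grids [8], and modified random Fourier features [9] also depend on the size of the domain. Such dependence is unavoidable if the whole kernel is to be approximated [10]. However, GPR at a test point returns only a mean and a variance. How many Fock levels do these two numbers require?

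The answer depends on whether near observations screen off distant ones. For the Gaussian kernel, screening in the sense of Stein is known to fail [11,12]. General bounds for inverses of banded matrices give a decay length proportional to the square root of the condition number [13], and that number typically grows linearly with the number $M$ of observations [14]. More is known for uniform densities [15] and infinite lattices [16], but these analyses do not cover arbitrary designs.

In this paper we show that, for every design and noise level $0<\sigma\le1$, the decay length is at most $\pi^{-1}\sqrt{8\ln(8M/\sigma^2)}$. For bounded outputs and fixed dimension, we derive sharp thresholds for the screening radius and the Fock cutoff, and we find the order of the smallest dimension of any accurate encoding. Our notion of screening uses positive noise and a growing radius, so it does not conflict with Stein's. The upper bounds adapt the exponential conjugation of Combes and Thomas [17]. The lower bounds use the classical Rogers–Szegő polynomials [18]. The scales $\ln^{3/2}M$ and $\ln^{2N}M$ also occur in Ref. [9], within upper bounds that grow with the domain.

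Section II reviews the predictor, and Sec. III describes the encodings. Section IV states and proves the results. Section V concludes.

## II. A REVIEW OF GAUSSIAN PROCESS PREDICTION

A *data set* consists of at most $M$ pairs $(x_i,y_i)\in\mathbb R^N\times[-1,1]$. Inputs may repeat. We translate them so that the test point is the origin. Let $k(x,x')=e^{-|x-x'|^2/2}$, $K_{ij}=k(x_i,x_j)$, and $(k_*)_i=k(x_i,0)$. With noise variance $\sigma^2$, the weights, mean, and variance are
$$w=(K+\sigma^2I)^{-1}k_*,\qquad \bar f=w\cdot y,\qquad V=k(0,0)-w\cdot k_*.\tag{1}$$

An *encoding* is a map $x\mapsto\psi_x$ into the unit ball of a real Hilbert space, chosen before the data are seen. Replacing $k(x,x')$ by $\langle\psi_x,\psi_{x'}\rangle$ in Eq. (1) gives $w^\psi$, $\bar f^\psi$, and $V^\psi$. With $H=\sum_i\psi_{x_i}\psi_{x_i}^T+\sigma^2I$, their weight-space form [2] is
$$w_i^\psi=\langle\psi_{x_i},H^{-1}\psi_0\rangle,\qquad V^\psi=\sigma^2\langle\psi_0,H^{-1}\psi_0\rangle.\tag{2}$$
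Equivalently, $w^\psi$ minimizes
$$Q(z)=\Big\|\psi_0-\sum_iz_i\psi_{x_i}\Big\|^2+\sigma^2|z|^2,$$
with minimum value $V^\psi\le Q(0)\le1$. The residual $u=\psi_0-\sum_iw^\psi_i\psi_{x_i}$ therefore satisfies
$$\langle\psi_{x_i},u\rangle=\sigma^2w_i^\psi,\qquad\|u\|\le1,\qquad|w^\psi|\le1/\sigma.\tag{3}$$

We will compare encodings through the usual duality gap.

**Lemma 1.** For any real coefficients $z$ and any vector $f$, define
$$\gamma(z,f)^2=\Big\|\psi_0-\sum_iz_i\psi_{x_i}-f\Big\|^2+\sum_i\big(\sigma z_i-\sigma^{-1}\langle\psi_{x_i},f\rangle\big)^2.$$
Then $\sigma^2|z-w^\psi|^2\le Q(z)-V^\psi\le\gamma(z,f)^2$.

*Proof.* The first inequality is strong convexity of $Q$. Expanding the squares shows that $Q(z)-\gamma(z,f)^2$ does not depend on $z$. Hence $Q(z)-V^\psi=\gamma(z,f)^2-\gamma(w^\psi,f)^2$. ∎

An encoding is *accurate* if $|\bar f^\psi-\bar f|\le\varepsilon$ and $|V^\psi-V|\le\varepsilon$ for every data set. Throughout, $M\to\infty$ and
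$$0<\sigma,\varepsilon\le1,\qquad\sigma\varepsilon\ge M^{-C}\tag{4}$$
for a fixed constant $C$. Set
$$L=\ln\frac M{\sigma^2},\qquad G=\ln\frac{\sqrt M}{\sigma\varepsilon},\qquad R_0=\frac{\sqrt{8L}}{\pi}\,G.\tag{5}$$
Both $L$ and $G$ are $\Theta(\ln M)$. For fixed $\sigma$ and $\varepsilon$ we have $R_0^2\sim(2/\pi^2)\ln^3M$. A quantity is *negligible* if it is $O(M^{-a})$ for every $a$, uniformly over data sets.

## III. DATA ENCODING

For $a\in\mathbb C^N$, the coherent state is
$$\varphi_a=\bigotimes_{j=1}^Ne^{-|a_j|^2/2}\sum_{n\ge0}\frac{a_j^n}{\sqrt{n!}}|n\rangle .$$
Its total photon number is Poisson distributed with mean $|a|^2$. For real arguments, $\langle\varphi_x,\varphi_{x'}\rangle=k(x,x')$, so we call $x\mapsto\varphi_x$ the exact encoding.

We identify a Fock vector $f$ with the function $f(x)=\langle\varphi_x,f\rangle$ on $\mathbb R^N$, which determines it. For real $a$ and complex $\zeta$, multiplication by an exponential acts as
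$$e^{\zeta\cdot x}\varphi_a=e^{(|a+\zeta|^2-|a|^2)/2}\,\varphi_{a+\zeta}.\tag{6}$$

Let $P$ project onto the states with fewer than $T$ photons in every mode. We consider three encodings:

1. The *truncated encoding* $P\varphi_x/\|P\varphi_x\|$, which is that of Ref. [4].
2. The *projected encoding* $P\varphi_x$.
3. The *local encoding*, equal to $\varphi_x$ for $|x|\le\sqrt T$ and to zero otherwise. It amounts to discarding all data outside radius $\sqrt T$.

## IV. THE CUTOFF THRESHOLD FOR GPR

**Theorem 1.** Assume Eq. (4) and fix $0<\eta<1$. For sufficiently large $M$, the following statements hold for both the truncated and the local encoding.

(a) If $N$ is fixed, the encoding is accurate for every $T\ge(1+\eta)R_0^2$.

(b) In every dimension, it is not accurate for any $T\le(1-\eta)R_0^2$.

(c) There is a constant $C'$, depending only on $C$, such that it is accurate in all dimensions simultaneously for every $T\ge C'\ln^3M$.

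Parts (a) and (c) also hold for the projected encoding.

**Theorem 2.** Assume Eq. (4) and fix $N$. The least dimension of an accurate encoding is $\Theta(\ln^{2N}M)$. This order is attained with unit vectors.

Table I summarizes the results.

TABLE I. Worst-case requirements for fixed $N$, $\sigma$, and $\varepsilon$.

| Resource | Requirement |
|---|---|
| Radius of the data retained | $(\sqrt2/\pi+o(1))\ln^{3/2}M$ |
| Fock levels per mode | $(2/\pi^2+o(1))\ln^3M$ |
| Qubits, truncated encoding | $3N\log_2\ln M+O(1)$ |
| Qubits, best encoding | $2N\log_2\ln M+O(1)$ |

### A. Decay of the weights

Put $\omega=\sqrt{2\ln(8M/\sigma^2)}$. Below, $p$ is a standard Gaussian vector in $\mathbb R^N$, and $\hat v(p)=\sum_jv_je^{ip\cdot x_j}$. For real $v$,
$$\mathbb E|\hat v(p)|^2=v^TKv,\qquad|\hat v(p)|^2\le M|v|^2.\tag{7}$$

**Lemma 2.** In any dimension, let $\vartheta\in\mathbb R^N$ have length $\theta<\pi/(2\omega)$, and put $c=\cos(\theta\omega)$. The tilted weights $v_i=e^{\vartheta\cdot x_i}w_i$ satisfy
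$$\sigma^2|v|^2\le1/c,\qquad v^TKv\le1/c^2.$$

*Proof.* Let $D=\mathrm{diag}(e^{\vartheta\cdot x_i})$ and $\beta=e^{\theta^2/2}$. Since $\omega>2$, we have $\beta<2$. The identity $e^{\vartheta\cdot x-|x|^2/2}=\beta\,\mathbb Ee^{ip\cdot(x-\vartheta)}$ gives, for every real $v$,
$$v^TDKD^{-1}v=\beta\,\mathbb E\big[\cos(p\cdot\vartheta)\,|\hat v(p)|^2\big].$$
The cosine is at least $c$ unless $|p\cdot\vartheta|>\theta\omega$. That event has probability at most $e^{-\omega^2/2}=\sigma^2/(8M)$, and on it the cosine is at least $c-2$. Writing $s^2=v^TKv$ and using Eq. (7), we obtain
$$v^TD(K+\sigma^2I)D^{-1}v\ge\beta cs^2+\tfrac12\sigma^2|v|^2.\tag{8}$$
For $v=Dw$, the left side equals
$$v^TDk_*=\beta\Big\langle\sum_iv_i\varphi_{x_i},\varphi_\vartheta\Big\rangle\le\beta s.$$
Thus $s\le1/c$, and $\sigma^2|v|^2\le2\beta(s-cs^2)\le1/c$. ∎

Equation (8) also gives $\|D(K+\sigma^2I)^{-1}D^{-1}\|\le2/\sigma^2$. Taking $\vartheta$ along $x_i-x_j$ yields the decay bound announced in the introduction:
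$$\big|[(K+\sigma^2I)^{-1}]_{ij}\big|\le\frac2{\sigma^2}\exp\left(-\frac{\pi|x_i-x_j|}{\sqrt{8\ln(8M/\sigma^2)}}\right).\tag{9}$$

### B. Accuracy above the threshold

Truncation changes the states of distant inputs completely. The next lemma shows when this is harmless.

**Lemma 3.** Fix $\delta>0$ and let $r\ge\ln M$. Suppose that every data set admits a real pair $(z,f)$ with the following properties:

- $|z|\le1/\sigma$, and $z_i=0$ whenever $|x_i|>r$.
- $\|f\|\le2$, and the component of $f$ with more than $r^2$ photons is negligible.
- For the exact encoding, $\gamma(z,f)\le e^{-G}/4$.

Then, for large $M$, all three encodings are accurate whenever $\sqrt T\ge(1+\delta)^2r$. The estimates are uniform in $N$.

*Proof.* Let $\psi$ be one of the three encodings, and let $\Pi$ project onto total photon number at most $r^2$. If $|x|\le(1+\delta)r$, the Poisson tail bound shows that $\|\psi_x-\varphi_x\|$ is negligible.

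For larger $|x|$, both $\|\Pi\psi_x\|^2$ and $\|\Pi\varphi_x\|^2$ are at most
$$\frac{\sum_{n\le r^2}|x|^{2n}/n!}{\sum_{n<T}|x|^{2n}/n!},$$
because $P$ retains every state with fewer than $T$ photons in total. This ratio decreases with $|x|$, since the extra terms of the denominator have higher degree than all terms of the numerator. At $|x|=(1+\delta)r$ it is negligible, again by Poisson tails.

It follows that $\langle\psi_x-\varphi_x,f\rangle$ is negligible for every $x$. Hence replacing $\varphi$ by $\psi$ changes $Q(z)$ and $\gamma(z,f)$ negligibly. Apply Lemma 1 to both encodings. Up to negligible terms, $|w-w^\psi|\le e^{-G}/(2\sigma)=\varepsilon/(2\sqrt M)$ and $|V-V^\psi|\le e^{-2G}/16$. Since $|y|\le\sqrt M$, the encoding is accurate. ∎

*Proof of Theorem 1(c).* Apply Lemma 2 with $\theta=\pi/(3\omega)$ and $\vartheta$ along $x_i$. This gives $|w_i|\le\sqrt2\,\sigma^{-1}e^{-\theta|x_i|}$. If $R$ is a sufficiently large multiple of $\ln^{3/2}M$, depending only on $C$, then
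$$t:=\sum_{|x_i|>R}|w_i|\le\frac{\sigma^2\varepsilon}{8M}.$$
Let $z$ be $w$ with these entries set to zero, and let $f=\varphi_0-\sum_iz_i\varphi_{x_i}$. By Eq. (3), $\|f\|\le1+t$ and
$$\gamma(z,f)\le\sigma t+\sqrt M\,t/\sigma\le e^{-G}/4.$$
The vector $f$ combines coherent states of amplitude at most $R$ with polynomially bounded coefficients. Lemma 3 therefore applies with $r=2R$. ∎

This abrupt removal loses a power of $M$, which changes the leading constant of the radius. The sharp bound needs a smooth window.

*Proof of Theorem 1(a).* Fix a small $\delta>0$. Implied constants may depend on $\delta$ and $N$. Put
$$\theta=(1-\delta)\frac{\pi}{2\omega},\qquad R=(1+3\delta)R_0,$$
so that $\theta R\ge(1+\delta)G$ for large $M$. Call an input *inner* if $|x_i|\le(1+\delta)R$. Let $z$ be the exact weights for the inner inputs alone, extended by zero, and let $u=\varphi_0-\sum_iz_i\varphi_{x_i}$.

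*Step 1. Multiplying by an exponential.* Let $\zeta=\vartheta+i\xi$ with $|\vartheta|=\theta$. Put $v_j=e^{\vartheta\cdot x_j}z_j$ and $F=|1-\hat v|^2$. Equation (6) gives
$$\langle e^{\zeta\cdot x}\varphi_a,e^{\zeta\cdot x}\varphi_{a'}\rangle=e^{|\zeta|^2+\zeta\cdot a+\bar\zeta\cdot a'}k(a,a'),$$
and therefore
$$\|e^{\zeta\cdot x}u\|^2=e^{|\zeta|^2}\,\mathbb EF(p+\xi).$$
By Lemma 2 and Eq. (7), $\mathbb EF(p)=O(1)$ and $\sup F=O(M/\sigma^2)$.

The event $p\cdot\xi>\omega|\xi|$ has probability at most $\sigma^2/(8M)$, so it contributes $O(1)$ to $\mathbb EF(p+\xi)$. On its complement, the Gaussian density at $p$ is at most $e^{\omega|\xi|+|\xi|^2/2}$ times the density at $p+\xi$. Consequently,
$$\|e^{\zeta\cdot x}u\|^2=O\big(e^{\omega|\xi|+3|\xi|^2/2}\big).\tag{10}$$

*Step 2. Applying the window.* Define
$$g_b(x)=\Big(\frac{\theta^2}{2\pi}\Big)^{N/2}e^{-\theta^2|x-b|^2/2},\qquad\chi=\int_{|b|\le R}g_b\,db.$$
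For $b\ne0$, choose $\vartheta=\theta b/|b|$, and let $\xi$ be a centered Gaussian with covariance $\theta^2I$. Completing the square gives
$$e^{-\theta^2|x-b|^2/2}=e^{1/2-\theta|b|}\,\mathbb E_\xi\big[e^{i\xi\cdot(\vartheta/\theta^2-b)}\,e^{(\vartheta+i\xi)\cdot x}\big].\tag{11}$$
Since $\theta\omega<\pi/2$ and $\theta\to0$, Eqs. (10) and (11) imply $\|g_bu\|=O(\theta^Ne^{-\theta|b|})$. By Eq. (11) and Lemma 2, the Euclidean norm of $(\sigma g_b(x_i)z_i)_i$ obeys the same bound. Integrating over $|b|>R$ yields
$$\|(1-\chi)u\|+\sigma\Big(\sum_i(1-\chi(x_i))^2z_i^2\Big)^{1/2}=O\big((\theta R)^{N-1}e^{-\theta R}\big)=o(e^{-G}).\tag{12}$$

*Step 3. Bounding the gap.* Take $f=\chi u$. It is real, and $\|f\|\le2$ by Eq. (12). At inner inputs, $f(x_i)=\chi(x_i)\sigma^2z_i$ by Eq. (3). At the other inputs, $z_i=0$ and
$$|f(x_i)|\le\chi(x_i)\le e^{-(\delta\theta R)^2/2},$$
which is negligible. Equation (12) now gives $\gamma(z,f)=o(e^{-G})$.

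*Step 4. Counting photons.* Write $\chi(x)=\int\hat\chi(\xi)e^{i\xi\cdot x}d\xi$, where $|\hat\chi(\xi)|=O(R^Ne^{-|\xi|^2/(2\theta^2)})$. For real $a$, Eq. (6) gives
$$\chi\varphi_a=\int\hat\chi(\xi)\,e^{|\xi|^2/2}\varphi_{a+i\xi}\,d\xi.$$
The part with $|\xi|>\ln M$ is negligible. Up to a negligible error, $f$ is thus a superposition of coherent states of amplitude at most $(1+\delta)R+\ln M$, with polynomially bounded total weight. Lemma 3 applies with $r=(1+2\delta)R$. Choosing $\delta$ small in terms of $\eta$ completes the proof. ∎

### C. Failure below the threshold

The hard design is a lattice that begins a short distance from the test point. Let $h=\Theta(L^{-1/2})$, $J=\Theta(L^2)$, and
$$s_j=\frac{\ln2}{h}+jh,\qquad0\le j\le J.$$
Write $q=e^{-h^2}$ and $(q)_n=\prod_{a=1}^n(1-q^a)$. The kernel matrix of these sites is $(K_0)_{jl}=q^{(j-l)^2/2}$. Let $\ell=K_0^{-1}k_*$ be their noiseless weights. Call $j$ *central* if $J/4\le j\le3J/4$.

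**Lemma 4.** There is a number $\Gamma=\exp[\pi^2/(4h^2)+O(\ln L)]$ such that $|\ell_j|\le3\Gamma q^{j/2}$ for all $j$, and
$$\ell_j=(-1)^j(1+o(1))\,\Gamma q^{j/2}$$
uniformly over central $j$. Moreover,
$$|(K_0^{-1})_{jl}|\le q^{|j-l|/2}\exp[\pi^2/(2h^2)+O(\ln L)].\tag{13}$$

*Proof.* The functions $k(\cdot,s_j)$ span the space of products of $e^{-(x-s_0)^2/2}$ with polynomials of degree at most $J$ in $e^{h(x-s_0)}$. This variable equals $q^{-j}$ at $s_j$ and $1/2$ at the origin. Lagrange interpolation gives
$$\ell_j=e^{-s_0^2/2}q^{-j^2/2}\prod_{l\ne j}\frac{1/2-q^{-l}}{q^{-j}-q^{-l}}=(-1)^jq^{j/2}e^{-s_0^2/2}\,\frac{\prod_{l\ne j}(1-q^l/2)}{(q)_j(q)_{J-j}}.$$
Since $q^{J/4}/(1-q)\to0$, the bounds on $\ell_j$ hold with
$$\Gamma=e^{-s_0^2/2}(q)_\infty^{-2}\prod_{l\ge0}(1-q^l/2).$$
Comparing monotone sums with integrals gives
$$\ln(q)_\infty=-\frac{\pi^2}{6h^2}+O(\ln L),\qquad\sum_{l\ge0}\ln(1-q^l/2)=-\frac{\mathrm{Li}_2(1/2)}{h^2}+O(1).$$
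Euler's dilogarithm value $\mathrm{Li}_2(1/2)=\pi^2/12-(\ln2)^2/2$ then yields the stated size of $\Gamma$.

For Eq. (13), use the Rogers–Szegő coefficient vectors
$$b_n(j)=(-1)^{n-j}q^{(n-j)/2}\frac{(q)_n}{(q)_j(q)_{n-j}}\quad(0\le j\le n),$$
extended by zero. The $q$-binomial theorem gives
$$(K_0b_n)_l=q^{(n-l)^2/2}\prod_{a=1}^n(1-q^{l-n+a}).$$
This vanishes for $l<n$ and equals $(q)_n$ for $l=n$. Hence $K_0^{-1}=\sum_{n=0}^Jb_nb_n^T/(q)_n$. Using $(q)_n\le(q)_j$ for $n\ge j$ and summing a geometric series, we find
$$|(K_0^{-1})_{jl}|\le\frac{q^{|j-l|/2}}{(1-q)(q)_\infty^3}.\qquad∎$$

We next restore the noise by repeating the inputs. Consider the product of $d$ such lattices, with $d$ fixed. Its noiseless weights are $\ell_{\mathbf j}=\prod_a\ell_{j_a}$. Place $n_{\mathbf j}\ge M/L^{O(1)}$ inputs at site $\mathbf j$, and let $W_{\mathbf j}$ be the sum of their weights. Equation (1) gives
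$$W=\big[I+(K_0^{-1})^{\otimes d}\,\mathrm{diag}(\sigma^2/n_{\mathbf j})\big]^{-1}\ell^{\otimes d}.$$
Suppose that $d\pi^2/(2h^2)\le(1-\delta)L$ for a fixed $\delta>0$. In the norm $\max_{\mathbf j}|v_{\mathbf j}|q^{-(j_1+\dots+j_d)/2}$, Eq. (13) bounds the perturbation of the identity by $e^{-\delta L}L^{O(1)}$. The Neumann series therefore gives
$$W_{\mathbf j}=\big(1+O(M^{-\delta/2})\big)\ell_{\mathbf j}\tag{14}$$
at every site whose coordinates are all central.

*Proof of Theorem 1(b).* It suffices to use one coordinate axis. Fix a small $\delta>0$ and assume $\sqrt T\le(1-6\delta)R_0$.

*Step 1. Finding distant sites with large weights.* Choose
$$\frac{\pi^2}{2h^2}=(1-\delta)L,\qquad r=(1-3\delta)R_0,\qquad J=\lceil2r/h\rceil,$$
and place $n=\lfloor M/(J+1)\rfloor$ inputs at each site. Let $m=\lceil\ln M\rceil$, and let $t_0<\dots<t_m$ be the last $m+1$ sites not exceeding $r$. For large $M$, these sites are central and exceed $(1-4\delta)R_0$.

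At these sites, $q^{j/2}\ge e^{-rh/2}\ge e^{-(1-2\delta)G}$. By Lemma 4 and Eq. (14), their total weights alternate in sign and satisfy
$$|W_j|\ge e^{(1-\delta)L/2-(1-2\delta)G-O(\ln L)}\ge\varepsilon M^{\delta/4}.\tag{15}$$
The last step uses $L/2-G=\ln\varepsilon$ and $G\ge\frac12\ln M$.

Assign output 1 at $t_0$ and output 0 elsewhere. The local encoding predicts zero, so by Eq. (15) it is not accurate.

*Step 2. Hiding the outputs from the truncated encoding.* Normalization keeps distant states at unit length, so this encoding needs a further argument. For $t>0$, the truncated state is $\Phi(t)/\|\Phi(t)\|$, where
$$\Phi(t)=\sum_{a=0}^{T-1}\sqrt{\frac{(T-1)!}{(T-1-a)!}}\;t^{-a}\,|T-1-a\rangle.$$
For complex $|t|\ge(1-5\delta)R_0$, this function is analytic and
$$1\le\|\Phi(t)\|\le(1-T/|t|^2)^{-1/2}\le B,$$
where $B$ depends only on $\delta$. Give every input at $t_a$ the output
$$(-1)^a2^{-m}\binom ma\frac{\|\Phi(t_a)\|}{B}\in[-1,1],$$
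and give all other inputs output zero. Because the weights alternate, Eq. (15) implies $|\bar f|\ge\varepsilon M^{\delta/4}/B$.

In the truncated encoding, $\sum_iy_i\psi_{x_i}$ equals, up to sign, $n2^{-m}/B$ times an $m$th finite difference of $\Phi$ with step $h$. Cauchy's estimate on disks of radius $\delta R_0$ gives
$$\Big\|\sum_iy_i\psi_{x_i}\Big\|\le n\Big(\frac{mh}{\delta R_0}\Big)^m=n\,[O(1/L)]^m,$$
which is negligible. By Eq. (2), $\bar f^\psi$ is negligible too, so the error exceeds $\varepsilon$. Taking $\delta$ small in terms of $\eta$ completes the proof. ∎

### D. Register size analysis

*Proof of Theorem 2.* For the lower bound, take the product of $N$ lattices with
$$\frac{\pi^2}{2h^2}=\frac{L}{2N},\qquad J=\Big\lfloor\frac{L}{4Nh^2}\Big\rfloor.$$
There are $\Theta(L^{2N})$ central sites. Lemma 4 gives $|\ell_{\mathbf j}|\ge e^{L/8-O(\ln L)}\ge M^{1/9}$ at each of them.

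Put $n=\lfloor M/(2(J+1)^N)\rfloor$. For each central site $\mathbf a$, form a design with $n$ inputs at $\mathbf a$ and $2n$ inputs at every other site. Let $\psi$ be an accurate encoding, and let $u_{\mathbf a}$ be the vector $H^{-1}\psi_0$ for this design. Accuracy for all outputs in $[-1,1]$ implies $\sum_i|w_i^\psi-w_i|\le\varepsilon\le1$. For central $\mathbf j$, Eqs. (2) and (14) now give
$$\frac{2n\,\langle\psi_{s_{\mathbf j}},u_{\mathbf a}\rangle}{\ell_{\mathbf j}}=1+\mathbf 1\{\mathbf j=\mathbf a\}+O(M^{-1/9}).$$
The matrix on the right is invertible, because its main term has all eigenvalues at least 1 and its size is polylogarithmic. The matrix on the left has rank at most the dimension of the encoding. That dimension is therefore $\Omega(L^{2N})$.

For the upper bound, Theorem 1 lets us discard the data outside a radius $R=\Theta(\ln^{3/2}M)$ with error at most $\varepsilon/2$. Send all inputs outside this radius to one extra orthogonal unit vector, which gives them weight zero. Inside the radius, use the equispaced Fourier features [8]
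$$\psi_x=\big(\sqrt{\mu_\xi}\cos\xi\cdot x,\ \sqrt{\mu_\xi}\sin\xi\cdot x\big)_\xi.$$
Here $\xi\in\frac{\pi}{2R}\mathbb Z^N$ ranges over $|\xi|\le A\sqrt{\ln M}$, and the weights $\mu_\xi\propto e^{-|\xi|^2/2}$ sum to one.

Without the frequency cutoff, Poisson summation identifies the resulting kernel as the normalized $4R$-periodization of $k$. It differs negligibly from $k$ when $|x-x'|\le2R$. The cutoff adds an error $O(M^{-A^2/4})$. By Eqs. (1) and (4), a uniform kernel error $\tau$ changes the predictions by at most $M^{O(1)}\tau$. A large constant $A$ thus gives an accurate encoding of dimension $O((R\sqrt{\ln M})^N)=O(\ln^{2N}M)$. ∎

### E. Copy complexity analysis

The algorithm of Ref. [4] uses the state $|\Psi\rangle=M^{-1/2}\sum_{i=1}^M|i\rangle|\varphi_{x_i}\rangle$, whose first register has density matrix $K/M$. The standard bound for density matrix exponentiation [19] calls for order $M^2$ copies to apply $e^{-iK}$ once. For the variance, the cutoff gives a cheaper route.

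**Corollary.** Assume Eq. (4) and fix $N$. For any $M$ inputs, $O(M\sigma^{-2}\varepsilon^{-2}\ln^{6N+1}M)$ copies of $|\Psi\rangle$ suffice to estimate $V$ within $\varepsilon$ with probability at least $2/3$. If $\varepsilon<1/4$, then $\Omega(M)$ copies are necessary.

*Proof.* Choose $T=O(\ln^3M)$ so that the projected encoding has accuracy $\varepsilon/2$. Measure $\{P,I-P\}$ on the second register, and replace the state by an orthogonal flag on failure. The resulting state $\rho$ has dimension $d=T^N+1$. By Eq. (2),
$$\nu(\rho):=\sigma^2\langle0|(M\rho+\sigma^2I)^{-1}|0\rangle$$
is the variance of the projected encoding.

For any $X$ with $XX^\dagger=M\rho$, we have $\nu(\rho)=\min_z(\||0\rangle-Xz\|^2+\sigma^2|z|^2)$, and the minimizer satisfies $|z|\le1/\sigma$. Suppose that $\|\sqrt\rho\sqrt{\rho'}\|_1\ge1-\tau$. By Uhlmann's theorem, the factors can be chosen with $\|X-X'\|\le\sqrt{2M\tau}$. Hence
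$$\big|\sqrt{\nu(\rho)}-\sqrt{\nu(\rho')}\big|\le\sqrt{2M\tau}/\sigma.$$
Tomography returns such a $\rho'$, with probability at least $2/3$, from $O(d^2\tau^{-1}\ln(d/\tau))$ copies [20]. Taking $\tau=\sigma^2\varepsilon^2/(32M)$ proves the upper bound.

For the lower bound, put all inputs far from the origin, so that $V$ is arbitrarily close to 1. Moving one input to the origin makes $V\le1/2$. The two states $|\Psi\rangle$ have overlap at least $1-1/M$, so distinguishing them takes $\Omega(M)$ copies. ∎

## V. CONCLUSION

With bounded outputs and positive noise, a coherent-state encoding centered at the test point need not reproduce distant inputs at all. For fixed dimension, noise, and accuracy, $(2/\pi^2+o(1))\ln^3M$ levels per mode are necessary and sufficient, whatever the spread of the data. The best encoding saves a factor of order $\ln M$ per mode.

These are asymptotic worst-case statements about representation and copy number. They do not by themselves give a runtime speedup. The order $\ln^3M$ holds in all dimensions, but the sharp upper constant is proved only for fixed $N$. Whether that constant persists when $N$ grows with $M$ remains open.

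---

[1] J. Biamonte *et al.*, Nature (London) **549**, 195 (2017).

[2] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning* (MIT Press, Cambridge, MA, 2006).

[3] Z. Zhao, J. K. Fitzsimons, and J. F. Fitzsimons, Phys. Rev. A **99**, 052331 (2019).

[4] M.-H. Chen, C.-H. Yu, J.-L. Gao, K. Yu, S. Lin, G.-D. Guo, and J. Li, Phys. Rev. A **106**, 012406 (2022).

[5] C. Shao, Phys. Rev. A **102**, 042418 (2020).

[6] M. Otten, I. R. Goumiri, B. W. Priest, G. F. Chapline, and M. D. Schneider, arXiv:2004.11280.

[7] A. Cotter, J. Keshet, and N. Srebro, arXiv:1109.4603.

[8] A. Barnett, P. Greengard, and M. Rachh, arXiv:2305.11065.

[9] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, arXiv:1804.09893.

[10] D. Chen and J. M. Phillips, arXiv:1602.05350.

[11] M. L. Stein, Ann. Stat. **39**, 2795 (2011).

[12] T. Karvonen and C. J. Oates, arXiv:2608.26974.

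[13] S. Demko, W. F. Moss, and P. W. Smith, Math. Comput. **43**, 491 (1984).

[14] D. Lowe, M. S. Kim, and R. Bondesan, arXiv:2505.22502.

[15] P. Sollich and C. K. I. Williams, Adv. Neural Inf. Process. Syst. **17** (2004).

[16] S. D. Riemenschneider and N. Sivakumar, J. Anal. Math. **79**, 33 (1999).

[17] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[18] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1* (American Mathematical Society, Providence, RI, 2005), Sec. 1.6.

[19] S. Lloyd, M. Mohseni, and P. Rebentrost, Nat. Phys. **10**, 631 (2014).

[20] J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, IEEE Trans. Inf. Theory **63**, 5628 (2017).
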